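# A Short Convergence Proof for Two Distributed Lasso Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DQP-Lasso and D-Lasso algorithms of Mateos, Bazerque and Giannakis fit a sparse linear model to data held by the agents of a network. Their main guarantee is that, on a connected undirected graph and for every positive penalty coefficient, all local estimates converge to a common Lasso solution, even if that solution is not unique. This paper proves the guarantee for both algorithms by one short, self-contained argument. The two recursions are written in a single form, and one inner product shows that an energy decreases at each step. The decrease makes every cluster point a Lasso solution, and subtracting two energies shows that there is only one cluster point. The proof needs no edge variables, no duality or fixed-point theorem, and no limit of the multipliers. It uses the fact that the loss is quadratic.**

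***Index Terms*—Consensus, convergence analysis, distributed linear regression, Lasso.**

## I. Introduction

Consider a linear regression problem whose training data are divided among $J$ agents, with agent $j$ holding the responses $\mathbf y_j\in\mathbb R^{N_j}$ and the predictors $\mathbf X_j\in\mathbb R^{N_j\times p}$. Given $\lambda\ge0$, the Lasso [18] estimates the coefficients by minimizing

$$\Phi(\mathbf b):=\frac12\sum_{j=1}^J\|\mathbf y_j-\mathbf X_j\mathbf b\|^2+\lambda\|\mathbf b\|_1. \tag{1}$$

Mateos, Bazerque and Giannakis [14] gave algorithms that minimize (1) while exchanging only estimates, and only between neighbors. Their main result [14, Props. 2 and 4] concerns two of these, the DQP-Lasso and the D-Lasso. If the network is connected, then for any penalty coefficient $c>0$ all local estimates converge to one minimizer of (1).

The proof in [14] identifies each algorithm with an instance of the alternating-direction method of multipliers (AD-MoM), and then invokes the convergence theorem of [2, Sec. 3.4]. Later papers have relied on the result as it stands; see, e.g., [1] and [6]. A complete proof along these lines must include an analysis of the AD-MoM, and two kinds are available. The first uses a primal-dual Lyapunov function. Its short version in [3, App. A] gives convergence of costs and residuals, and [15] extends it to the iterates. The second treats the method as a Douglas–Rachford or proximal point iteration [4], [7], [8]. That viewpoint also yields a four-line proof of a rate [12], which concerns averages of the iterates.

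Other analyses are tailored to networks. Recursions of DQP-Lasso type were written in terms of the signed and signless Laplacians in [17], where the costs are smooth and strongly convex. Their primal-dual convergence for general convex costs is proved in [9, Sec. 6], which is the closest earlier treatment. For a related algorithm, [13] obtains rates from an energy built on running sums of the iterates.

The present paper works directly with the recursions that the agents run. They turn out to be the cases $\mathbf W=\mathbf 0$ and $\mathbf W=\mathbf I+\mathbf H/c$ of one pair of relations, where $\mathbf H$ is the Hessian of the local losses. Moreover, a single reference price serves all Lasso solutions. The prices therefore enter the energy through a term that does not depend on the solution, and their limit never has to be studied.

The devices used have precedents. The two Laplacians appear as in [17], and the running sums as in [13]. Pairing a new estimate with the preceding auxiliary variable is the ordering used in proximal point readings of the AD-MoM [5], [7]. That all Lasso solutions have the same fit is well known [19]. The comparison of two cluster points is Opial's argument [16]. It is used in [10] to cancel energy terms that do not depend on the minimizer, and in [11] for primal-dual cluster points of a linearized AD-MoM. The contribution here is the common form, and the short proof obtained by combining it with these devices.

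Section II recalls the algorithms and fixes notation. Section III presents the common form, the energy inequality and the convergence result. Section IV treats the third algorithm of [14], for which optimality is proved assuming convergence, as it is there. Section V compares the proof with the earlier ones.

## II. Problem Statement

The agents are the $J\ge2$ vertices of a connected undirected graph $\mathcal G$ (see Remark 1 for $J=1$). Let $\mathcal N_j$ be the neighborhood of agent $j$, $\mathbf E$ the adjacency matrix, and $\mathbf D:=\operatorname{diag}(|\mathcal N_1|,\ldots,|\mathcal N_J|)$. No rank condition is placed on the data. The set $\mathcal B$ of minimizers of (1) is nonempty, since $\Phi$ is coercive if $\lambda>0$ and is a least-squares cost if $\lambda=0$.

### A. The Two Algorithms

Fix $c>0$. At iteration $k=0,1,\ldots$, both algorithms first update the prices

$$\mathbf p_j(k)=\mathbf p_j(k-1)+c\sum_{j'\in\mathcal N_j}[\boldsymbol\beta_j(k)-\boldsymbol\beta_{j'}(k)]. \tag{2}$$

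The **DQP-Lasso** then computes

$$\boldsymbol\beta_j(k+1)=\arg\min_{\mathbf b}\Big\{\frac12\|\mathbf y_j-\mathbf X_j\mathbf b\|^2+\frac\lambda J\|\mathbf b\|_1+\mathbf p_j^T(k)\mathbf b+c\sum_{j'\in\mathcal N_j}\Big\|\mathbf b-\frac{\boldsymbol\beta_j(k)+\boldsymbol\beta_{j'}(k)}2\Big\|^2\Big\}. \tag{3}$$

The **D-Lasso** instead computes

$$\mathbf v_j(k)=\mathbf v_j(k-1)+c[\boldsymbol\beta_j(k)-\boldsymbol\gamma_j(k)] \tag{4}$$

$$\boldsymbol\beta_j(k+1)=\frac{1}{c(2|\mathcal N_j|+1)}\,\mathcal S\Big(c\boldsymbol\gamma_j(k)-\mathbf p_j(k)-\mathbf v_j(k)+c\sum_{j'\in\mathcal N_j}[\boldsymbol\beta_j(k)+\boldsymbol\beta_{j'}(k)],\ \frac\lambda J\Big) \tag{5}$$

$$\boldsymbol\gamma_j(k+1)=(c\mathbf I+\mathbf X_j^T\mathbf X_j)^{-1}\big[\mathbf X_j^T\mathbf y_j+c\boldsymbol\beta_j(k+1)+\mathbf v_j(k)\big] \tag{6}$$

where $\mathcal S(z,\mu):=\operatorname{sign}(z)\max(|z|-\mu,0)$ acts entrywise. The last term of (6) appears as $\mathbf u_j(k)$ in [14, eq. (22)]; Appendix D of that paper shows that $\mathbf v_j(k)$ is meant.

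All variables start at zero in [14]. Here the initial values are arbitrary, subject only to $\sum_j\mathbf p_j(-1)=\mathbf 0$.

### B. Notation and Two Elementary Facts

Dropping the index $j$ means stacking over the agents. For $\mathbf b\in\mathbb R^p$, the vector $\bar{\mathbf b}$ stacks $J$ copies of $\mathbf b$. Let

$$\mathbf A:=\operatorname{blockdiag}(\mathbf X_1,\ldots,\mathbf X_J),\qquad \mathbf H:=\mathbf A^T\mathbf A,\qquad h(\mathbf x):=\frac\lambda J\|\mathbf x\|_1\quad(\mathbf x\in\mathbb R^{Jp}).$$

Write $\|\mathbf x\|_{\mathbf M}^2:=\mathbf x^T\mathbf M\mathbf x$. For any sequence, abbreviate $\mathbf x:=\mathbf x(k)$, $\mathbf x^+:=\mathbf x(k+1)$ and $\Delta\mathbf x:=\mathbf x^+-\mathbf x$.

The first fact concerns the matrices $\mathbf L:=(\mathbf D-\mathbf E)\otimes\mathbf I_p$ and $\mathbf Q:=(\mathbf D+\mathbf E)\otimes\mathbf I_p$. They satisfy

$$\|\mathbf x\|_{\mathbf L}^2=\frac12\sum_j\sum_{j'\in\mathcal N_j}\|\mathbf x_j-\mathbf x_{j'}\|^2,\qquad \|\mathbf x\|_{\mathbf Q}^2=\frac12\sum_j\sum_{j'\in\mathcal N_j}\|\mathbf x_j+\mathbf x_{j'}\|^2. \tag{7}$$

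Thus both are positive semidefinite, and $\mathbf L+\mathbf Q=2\mathbf D\otimes\mathbf I_p$ is positive definite. By connectivity, the null space of $\mathbf L$ consists of the vectors $\bar{\mathbf b}$. Its range therefore consists of the vectors whose blocks sum to zero. Recursion (2) reads $\Delta\mathbf p=c\mathbf L\boldsymbol\beta^+$.

The second fact is the first-order optimality rule. As usual, $\boldsymbol\xi\in\partial g(\mathbf x)$ means that $g(\mathbf z)\ge g(\mathbf x)+\boldsymbol\xi^T(\mathbf z-\mathbf x)$ for all $\mathbf z$. If $g$ is convex and $q$ is differentiable, then

$$\mathbf x\text{ minimizes }g+q\quad\Longrightarrow\quad-\nabla q(\mathbf x)\in\partial g(\mathbf x). \tag{8}$$

Indeed, comparing $\mathbf x$ with $\mathbf x+\epsilon(\mathbf z-\mathbf x)$ gives $0\le\epsilon[g(\mathbf z)-g(\mathbf x)+\nabla q(\mathbf x)^T(\mathbf z-\mathbf x)]+o(\epsilon)$ as $\epsilon\downarrow0$.

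## III. Convergence of the DQP-Lasso and the D-Lasso

### A. A Common Form of the Two Recursions

For the D-Lasso, set $\mathbf W:=\mathbf I+\mathbf H/c$. For the DQP-Lasso, set $\mathbf W:=\mathbf 0$ and define $\boldsymbol\gamma(k):=\boldsymbol\beta(k+1)$. Appendix A checks that, in both cases and for all $k\ge1$,

$$\boldsymbol\beta^+-\boldsymbol\gamma=\mathbf W\Delta\boldsymbol\gamma \tag{9}$$

$$\boldsymbol\xi:=\mathbf A^T(\mathbf y-\mathbf A\boldsymbol\gamma)-c\mathbf W\Delta\boldsymbol\gamma-\mathbf p^+-c\mathbf Q\Delta\boldsymbol\beta\ \in\ \partial h(\boldsymbol\beta^+). \tag{10}$$

These two relations and (2) are all that will be used about the algorithms.

### B. One Reference Price for All Solutions

Fix $\mathbf b_0\in\mathcal B$, and let $\mathbf w:=J^{-1}\sum_j\mathbf X_j^T(\mathbf y_j-\mathbf X_j\mathbf b_0)$. By (8), $\mathbf w$ is a subgradient of $(\lambda/J)\|\cdot\|_1$ at $\mathbf b_0$, so $\bar{\mathbf w}\in\partial h(\bar{\mathbf b}_0)$. Hence the continuous functions

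$$\rho(\mathbf x):=h(\mathbf x)-h(\bar{\mathbf b}_0)-\bar{\mathbf w}^T(\mathbf x-\bar{\mathbf b}_0),\qquad G(\mathbf x,\mathbf z):=\rho(\mathbf x)+\frac12\|\mathbf A(\mathbf z-\bar{\mathbf b}_0)\|^2$$

are nonnegative. Expanding the squares in (1) around $\mathbf b_0$ gives

$$G(\bar{\mathbf b},\bar{\mathbf b})=\Phi(\mathbf b)-\Phi(\mathbf b_0)\qquad\text{for all }\mathbf b\in\mathbb R^p. \tag{11}$$

In particular,

$$\rho(\bar{\mathbf b})=0\quad\text{and}\quad\mathbf A\bar{\mathbf b}=\mathbf A\bar{\mathbf b}_0\qquad\text{for all }\mathbf b\in\mathcal B. \tag{12}$$

Define the reference price $\hat{\mathbf p}:=\mathbf A^T(\mathbf y-\mathbf A\bar{\mathbf b}_0)-\bar{\mathbf w}$. Its blocks sum to zero, and so do those of $\mathbf p(0)$. Thus $\mathbf p(0)-\hat{\mathbf p}=c\mathbf L\mathbf s(0)$ for some vector $\mathbf s(0)$. Setting $\mathbf s^+:=\mathbf s+\boldsymbol\beta^+$, recursion (2) gives

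$$\mathbf p(k)=\hat{\mathbf p}+c\mathbf L\mathbf s(k),\qquad k\ge0. \tag{13}$$

### C. Energy Decrease and Convergence

To each $\mathbf b\in\mathcal B$ attach the energy

$$V_{\mathbf b}:=\|\mathbf s\|_{\mathbf L}^2+\|\boldsymbol\beta-\bar{\mathbf b}\|_{\mathbf Q}^2+\|\mathbf W(\boldsymbol\gamma-\bar{\mathbf b})\|^2. \tag{14}$$

Its first term is the same for every $\mathbf b$. Taking the inner product of (10) with $\boldsymbol\beta^+-\bar{\mathbf b}$ leads to the following inequality; see Appendix B.

**Proposition 1:** *In the setting of Section II, for either algorithm, every $\mathbf b\in\mathcal B$ and every $k\ge1$,*

$$V_{\mathbf b}^++\|\boldsymbol\beta^+\|_{\mathbf L}^2+\|\boldsymbol\beta^+-\boldsymbol\gamma\|^2+\frac2c\,G(\boldsymbol\beta^+,\boldsymbol\gamma)\le V_{\mathbf b}. \tag{15}$$

The three terms that follow $V_{\mathbf b}^+$ measure the disagreement between neighbors, the disagreement between each agent's two estimates, and the excess cost [cf. (11)]. All three must tend to zero. Appendix C deduces the main result, which contains [14, Props. 2 and 4].

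**Proposition 2:** *Let $\mathcal G$ be a connected undirected graph on $J\ge2$ vertices, and let $\lambda\ge0$, $c>0$ and the data be arbitrary. Run either the DQP-Lasso (2), (3) or the D-Lasso (2), (4)–(6) from initial values with $\sum_j\mathbf p_j(-1)=\mathbf 0$. Then there is a minimizer $\hat{\boldsymbol\beta}_{\rm Lasso}$ of (1) such that*

$$\lim_{k\to\infty}\boldsymbol\beta_j(k)=\hat{\boldsymbol\beta}_{\rm Lasso},\qquad j=1,\ldots,J.$$

*Remark 1 (A Single Agent):* If $J=1$, then $\mathbf L=\mathbf Q=\mathbf 0$ and (3) is problem (1) itself. For the D-Lasso the proof still applies, because $\mathbf W\succeq\mathbf I$. Boundedness of $\boldsymbol\beta(k)$ then follows from the last term of (14) and from $\boldsymbol\beta^+-\boldsymbol\gamma\to\mathbf 0$.

*Remark 2 (Other Penalties):* The term $\lambda\|\cdot\|_1$ may be replaced by any closed proper convex penalty for which (1) has a minimizer. Step (5) is then read as the minimization described in Appendix A. The only change in the proof is that $G$ is lower semicontinuous, which suffices in Appendix C. This covers the adaptive Lasso, the elastic net and the fused Lasso.

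## IV. The Coordinate Descent Variant

The DCD-Lasso of [14] keeps (2). It replaces (3) with one cyclic sweep of exact coordinate minimizations of the same cost, started at $\boldsymbol\beta_j(k)$. Its convergence is not proved in [14], and it is not proved here. What [14, Prop. 3] establishes is optimality of the limit when the estimates and the prices converge. Appendix D obtains this without the assumption on the prices.

**Proposition 3:** *Run the DCD-Lasso with the graph, parameters and initial values as in Proposition 2. If $\boldsymbol\beta(k)$ converges, then its limit is $\bar{\mathbf b}$ for some $\mathbf b\in\mathcal B$.*

## V. Discussion

Like its predecessors, the proof of Proposition 2 needs a reference price and an energy inequality. It is simpler because it omits three of their steps.

1. *Identification with a general method.* To apply [2], [4], [7], [8] or [15], each algorithm must first be exhibited as an instance of the method analyzed there. In [14] this is done separately for the two algorithms, by introducing and then eliminating variables and multipliers on the edges. Here (9) and (10) are read off the updates.

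2. *A separate estimate for the second block.* The Lyapunov proof in [3] uses the optimality of both blocks, and then compares two consecutive updates of the second block to control a cross term. Here one subgradient inequality is used per iteration, and the second block is handled by the identity (19).

3. *The limit of the multipliers.* Convergence of the whole sequence is usually obtained from a cluster point of the full primal-dual state. One passes to the limit in the updates to show that it is a saddle point or a fixed point, centers the energy there, and recovers the estimates from the state. Here only cluster points of $\boldsymbol\beta(k)$ occur. Their optimality is read from (11), and the prices cancel when two energies are subtracted.

The general theorems cover more problems than this argument does, since (9) and (19) use the quadratic loss. For the algorithms and the problem of [14], no hypothesis has been added.

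## Appendix

### A. Proof of (9) and (10)

Since $\mathbf p^+=\mathbf p+c\mathbf L\boldsymbol\beta^+$ and $2\mathbf D\otimes\mathbf I_p=\mathbf L+\mathbf Q$,

$$\mathbf p+2c(\mathbf D\otimes\mathbf I_p)\boldsymbol\beta^+-c\mathbf Q\boldsymbol\beta=\mathbf p^++c\mathbf Q\Delta\boldsymbol\beta. \tag{16}$$

For the DQP-Lasso, (9) holds by definition. The left side of (16) is the stacked gradient at $\boldsymbol\beta^+$ of the last two terms in (3). Hence (8) gives (10).

For the D-Lasso, (6) and (4) give $\mathbf H\boldsymbol\gamma^+-\mathbf A^T\mathbf y=\mathbf v+c(\boldsymbol\beta^+-\boldsymbol\gamma^+)=\mathbf v^+$. So $\mathbf v=\mathbf H\boldsymbol\gamma-\mathbf A^T\mathbf y$ for $k\ge1$. Substituting this into (6) yields $(c\mathbf I+\mathbf H)\Delta\boldsymbol\gamma=c(\boldsymbol\beta^+-\boldsymbol\gamma)$, which is (9).

Next, for $\alpha>0$ the vector $\alpha^{-1}\mathcal S(\mathbf z,\mu)$ minimizes $\mu\|\mathbf x\|_1+\frac\alpha2\|\mathbf x\|^2-\mathbf z^T\mathbf x$. Thus (5), (8) and (16) give

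$$-\mathbf v-c(\boldsymbol\beta^+-\boldsymbol\gamma)-\mathbf p^+-c\mathbf Q\Delta\boldsymbol\beta\in\partial h(\boldsymbol\beta^+).$$

By (9) and the formula for $\mathbf v$, this is (10). □

### B. Proof of Proposition 1

Put $\mathbf e:=\boldsymbol\gamma-\bar{\mathbf b}$ and $\mathbf r:=\boldsymbol\beta^+-\boldsymbol\gamma=\mathbf W\Delta\mathbf e$. By (10), (12) and (13),

$$\bar{\mathbf w}-\boldsymbol\xi=c\mathbf L\mathbf s^++c\mathbf Q\Delta\boldsymbol\beta+(\mathbf H\mathbf e+c\mathbf r). \tag{17}$$

Take the inner product with $\boldsymbol\beta^+-\bar{\mathbf b}$. On the left, $\boldsymbol\xi\in\partial h(\boldsymbol\beta^+)$ and (12) give

$$(\bar{\mathbf w}-\boldsymbol\xi)^T(\boldsymbol\beta^+-\bar{\mathbf b})\le\bar{\mathbf w}^T(\boldsymbol\beta^+-\bar{\mathbf b})+h(\bar{\mathbf b})-h(\boldsymbol\beta^+)=\rho(\bar{\mathbf b})-\rho(\boldsymbol\beta^+)=-\rho(\boldsymbol\beta^+). \tag{18}$$

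For the first term on the right, use $\mathbf L(\boldsymbol\beta^+-\bar{\mathbf b})=\mathbf L\Delta\mathbf s$. For the last, use $\boldsymbol\beta^+-\bar{\mathbf b}=\mathbf e+\mathbf r$ to get

$$(\mathbf H\mathbf e+c\mathbf r)^T(\mathbf e+\mathbf r)=\|\mathbf A\mathbf e\|^2+c\,\mathbf r^T\big[(\mathbf I+\mathbf H/c)\mathbf e+\mathbf r\big]=\|\mathbf A\mathbf e\|^2+c(\mathbf W\Delta\mathbf e)^T\mathbf W\mathbf e^+. \tag{19}$$

The second equality holds for the D-Lasso because the bracket equals $\mathbf W\mathbf e+\mathbf W\Delta\mathbf e$. It holds for the DQP-Lasso because $\mathbf r=\mathbf 0$ and $\mathbf W=\mathbf 0$.

Let $\mathbf u$ stack $\mathbf s$, $\boldsymbol\beta-\bar{\mathbf b}$ and $\mathbf e$, and let $\mathbf M:=\operatorname{blockdiag}(\mathbf L,\mathbf Q,\mathbf W^2)$, so that $V_{\mathbf b}=\|\mathbf u\|_{\mathbf M}^2$. Then (17)–(19) and (12) give

$$c\,(\mathbf u^+)^T\mathbf M\Delta\mathbf u\le-\rho(\boldsymbol\beta^+)-\|\mathbf A\mathbf e\|^2\le-G(\boldsymbol\beta^+,\boldsymbol\gamma).$$

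Finally, $2(\mathbf u^+)^T\mathbf M\Delta\mathbf u=V_{\mathbf b}^+-V_{\mathbf b}+\|\Delta\mathbf u\|_{\mathbf M}^2$ and $\|\Delta\mathbf u\|_{\mathbf M}^2\ge\|\boldsymbol\beta^+\|_{\mathbf L}^2+\|\mathbf r\|^2$. This proves (15). □

### C. Proof of Proposition 2

By (15), for each $\mathbf b\in\mathcal B$ the nonnegative sequence $V_{\mathbf b}(k)$, $k\ge1$, is nonincreasing and therefore converges. Hence

$$\|\boldsymbol\beta^+\|_{\mathbf L}\to0,\qquad\boldsymbol\beta^+-\boldsymbol\gamma\to\mathbf 0,\qquad G(\boldsymbol\beta^+,\boldsymbol\gamma)\to0. \tag{20}$$

Also, $\|\boldsymbol\beta^+-\bar{\mathbf b}_0\|_{\mathbf L+\mathbf Q}^2\le\|\boldsymbol\beta^+\|_{\mathbf L}^2+V_{\mathbf b_0}^+\le V_{\mathbf b_0}(1)$, so $\boldsymbol\beta(k)$ is bounded. By the first limit in (20), each of its cluster points has the form $\bar{\mathbf b}$. By the other two, $G(\bar{\mathbf b},\bar{\mathbf b})=0$, and (11) gives $\mathbf b\in\mathcal B$. If the Lasso solution is unique, the proof ends here.

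In general, let $\bar{\mathbf b}$ and $\bar{\mathbf b}'$ be cluster points, and put $\mathbf d:=\bar{\mathbf b}-\bar{\mathbf b}'$. The sequence

$$V_{\mathbf b'}-V_{\mathbf b}=2\,\mathbf d^T(\mathbf Q\boldsymbol\beta+\mathbf W^2\boldsymbol\gamma)+\text{constant}$$

converges. By (9) and (20), $\mathbf W(\boldsymbol\gamma^+-\boldsymbol\beta^+)=(\mathbf I-\mathbf W)(\boldsymbol\beta^+-\boldsymbol\gamma)\to\mathbf 0$. So $\mathbf d^T(\mathbf Q+\mathbf W^2)\boldsymbol\beta(k)$ converges too. Equating its limits along subsequences tending to $\bar{\mathbf b}$ and to $\bar{\mathbf b}'$ gives $\mathbf d^T(\mathbf Q+\mathbf W^2)\mathbf d=0$. Since $\mathbf L\mathbf d=\mathbf 0$ and $\mathbf L+\mathbf Q+\mathbf W^2$ is positive definite, $\mathbf d=\mathbf 0$. The bounded sequence $\boldsymbol\beta(k)$ thus has exactly one cluster point, and converges to it. □

### D. Proof of Proposition 3

Let $\mathbf U$ be the strictly upper triangular part of $\mathbf H$. Applying (8) to each coordinate minimization and using (16) gives

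$$\boldsymbol\xi:=\mathbf A^T(\mathbf y-\mathbf A\boldsymbol\beta^+)+(\mathbf U-c\mathbf Q)\Delta\boldsymbol\beta-\mathbf p^+\in\partial h(\boldsymbol\beta^+).$$

Suppose that $\boldsymbol\beta(k)\to\mathbf x$. The entries of $\boldsymbol\xi$ lie in $[-\lambda/J,\lambda/J]$, so $\mathbf p(k)$ is bounded. Its increments tend to $c\mathbf L\mathbf x$, which must therefore vanish. Thus $\mathbf x=\bar{\mathbf b}$ for some $\mathbf b$.

The blocks of $\mathbf p^+$ sum to zero, so $\sum_j\boldsymbol\xi_j\to\mathbf g:=\sum_j\mathbf X_j^T(\mathbf y_j-\mathbf X_j\mathbf b)$. For any $\mathbf a\in\mathbb R^p$,

$$\lambda\|\mathbf a\|_1=h(\bar{\mathbf a})\ge h(\boldsymbol\beta^+)+\boldsymbol\xi^T(\bar{\mathbf b}-\boldsymbol\beta^+)+\boldsymbol\xi^T(\bar{\mathbf a}-\bar{\mathbf b})\ \longrightarrow\ \lambda\|\mathbf b\|_1+\mathbf g^T(\mathbf a-\mathbf b).$$

Expanding the squares in (1) around $\mathbf b$ now gives $\Phi(\mathbf a)\ge\Phi(\mathbf b)+\frac12\|\mathbf A(\bar{\mathbf a}-\bar{\mathbf b})\|^2$. Hence $\mathbf b\in\mathcal B$. □
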